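# Cluster-Free Distributed Zeroth-Order Learning: Per-Agent Stationarity with Optimal Dependence on the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jing, Bai, George, Chakrabortty and Sharma showed that $N$ agents observing only noisy local costs can approach a stationary point of a locally smooth non-convex objective. Their sample complexity contains a network factor of at least $N^2$, and at least $N^3$ on a complete graph. We propose an algorithm in which all agents explore simultaneously and soft-threshold their own gradient estimates. On any graph, it makes the squared $\ell_p$ norm of the agents' partial gradients smaller than $\epsilon$, for any given $p\in[2,\infty]$. Up to logarithms, the leading term of its sample complexity is proportional to $N^{\max\{6/p-1,\,2/p\}}\epsilon^{-3}$. Thus the leading network factor for making every agent nearly stationary at once is only polylogarithmic. Lower bounds for large networks show that the exponent of $N$, including its transition at $p=4$, is optimal even for centralized algorithms. We also apply the algorithm to model-free distributed linear quadratic regulator design.

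## I. Introduction

Zeroth-order optimization (ZOO) replaces gradients by estimates built from cost evaluations [2]. It is a standard approach to the model-free linear quadratic regulator (LQR) problem [3]–[5]. On a network, a central question is how the number of evaluations grows with the number $N$ of agents.

Jing et al. [1] study this question when each agent observes a noisy local cost that has the same partial gradient as the global cost $f$. They divide the agents into clusters of non-adjacent agents and let the clusters take turns. Let $F$ be the initial cost, $\phi$ the local smoothness constant, $H$ a bound on the observations, and

$$T_*=H^2\phi^3F/\epsilon^3 .$$

To bring the time average of $\|\nabla f\|^2$ below $\epsilon$ with probability $1-\delta$, their main result [1, Theorem 1] prescribes

$$\Omega\big(q_+^2N_0^2T_0^3\,\delta^{-3}\,T_*\big)\tag{1}$$

rounds. Here $q_+$ is the largest dimension of an agent's variable, $N_0$ is the largest cluster size, and $T_0$ is at least the number of clusters. Hence $N_0^2T_0^3\ge N^2T_0$.

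In this paper we measure stationarity by the $\ell_p$ norm of the agents' partial gradients. The case $p=2$ is the criterion of [1], and $p=\infty$ asks that every agent be nearly stationary at the same point. There are three contributions.

(i). We give a cluster-free algorithm whose sample complexity is
$$\tilde O\big(q_+^2N^{\max\{6/p-1,\,2/p\}}T_*\big)$$
on every graph, once $\epsilon\le\phi FN^{2/p-1}$ (Theorem 1). For $p=2$, it removes a factor of at least $T_0$ from (1) and replaces $\delta^{-3}$ by $\log(2/\delta)$. For $p=\infty$, it replaces $N_0^2T_0^3$ by logarithms.

(ii). We prove that this exponent of $N$ is optimal for every $p$, jointly with the factor $T_*$ (Theorem 2).

(iii). We transfer the upper bounds to distributed LQR with finite rollouts (Theorem 3).

These results relate to earlier work as follows.

(i). For independently noisy evaluations and a Lipschitz gradient, the best general rate we know of is due to Akhavan et al. [6]. It is $O(q^2\epsilon^{-3})$ in total dimension $q$, for the Euclidean norm, in expectation and under global smoothness. Our case $p=2$ has their order, obtained with local feedback, local smoothness and high probability. For $p>2$, comparing norms leaves their factor $q^2$ unchanged, whereas our bound is smaller by a power of $N$ for agents of equal dimension. They use Poincaré inequalities to analyze the estimator. We apply concentration to the partial gradients at the perturbed point.

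(ii). Simultaneous perturbation goes back to Spall [7]. It has been used in games [8], [9] and with graph-induced local costs [10]. Logarithmic dependence on the dimension is obtained in [11], [12] under sparsity assumptions, which we do not make.

(iii). The components of our algorithm are classical: the kernel estimator [13], smoothing over a cube [14], and soft thresholding [15]. Its random batch sizes resemble randomized multilevel sampling [16].

(iv). Lower bounds based on hidden chains originate in [17], [18]. Xia and Yuan [19] combine a chain with a workspace holding a fresh hidden direction at each stage. They obtain order $q\epsilon^{-2}$, in our normalization, for an oracle with reusable samples. Our hard instance has the same two-part architecture. Its dependence on $p$ comes from sparse hidden directions that are visible only within a prescribed radius. The mixture argument in Lemma 6 is in the style of [20].

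Section II formulates the problem. Section III gives the algorithm and the upper and lower bounds. Section IV treats LQR, and Section V concludes. All proofs are in Section VI.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a vector $g$ with blocks $g_1,\dots,g_N$, let
$$\|g\|_{(p)}=\Big(\sum_i\|g_i\|^p\Big)^{1/p},\qquad \|g\|_{(\infty)}=\max_i\|g_i\|.$$
We write $s_+=\max\{s,0\}$, and $\mathrm{Uni}(S)$ is the uniform distribution on $S$. The symbols $O$, $\Omega$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\tilde O$ also hides powers of $\log(12N/\delta)$.

## II. Stochastic ZOO with Local Cost Observations

### A. The Objective

Consider minimizing a continuously differentiable function $f:\mathcal X\to\mathbb R_{\ge0}$, where $\mathcal X\subseteq\mathbb R^q$ is open and possibly non-convex. An initial point $x^0\in\mathcal X$ is given, with $F=f(x^0)>0$. Define

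$$\mathbb X=\{x\in\mathcal X:f(x)\le2F\},\qquad \mathbb X_0=\{x\in\mathcal X:f(x)\le3F/2\}.$$

**Assumption 1.**

**A:** The set $\mathbb X$ is closed in $\mathbb R^q$.

**B:** For every $x\in\mathbb X$, the inequality $\|\nabla f(x')-\nabla f(x)\|\le\phi\|x'-x\|$ holds for all $x'$ in some neighborhood of $x$.

### B. Multi-Agent Feedback

Write $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^{q_i}$, $q=\sum_iq_i$ and $q_+=\max_iq_i$. In one *round*, the agents jointly play a point $x$, a fresh independent sample $\xi\sim\mathcal D$ is drawn, and agent $i$ observes a scalar $h_i(x,\xi)$. The functions $h_i$ are measurable.

**Assumption 2.** There are local costs $f_i$ with $\nabla_{x_i}f_i=\nabla_{x_i}f$ on $\mathcal X$. For every $x\in\mathbb X$, $\mathbb E[h_i(x,\xi)]=f_i(x)$ and $|h_i(x,\xi)|\le H$ almost surely.

No interaction graph appears in these assumptions. Each $h_i$ may depend on all agents.

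**Remark 1.** In [1], $f$ is coercive and locally smooth, and $0\le h_i\le cf_i$. The analysis there takes place on the set where $f\le\alpha F$, with $\alpha>2$, and $f_i\le\alpha_if_i(x^0)$. Its exit-time argument controls only the first constraint, so we read the local constraints as holding throughout $\{f\le\alpha F\}$. Assumptions 1–2 then hold with the constants of [1], namely $\phi=\phi_0$ and $H=c\max_i\alpha_if_i(x^0)$. Our assumptions also allow bounded objectives on $\mathbb R^q$.

**Problem 1.** Given $p\in[2,\infty]$, make $\|\nabla f\|_{(p)}^2$ small in few rounds while playing only points of $\mathbb X$. Each agent may use only its own observations.

## III. Distributed ZOO with Simultaneous Samples and Thresholded Updates

### A. Gradient Estimation under Simultaneous Perturbation

We first determine how far the agents can safely move. Let $\varrho=\frac14\sqrt{F/\phi}$.

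**Lemma 1.** On $\mathbb X$ we have $\|\nabla f\|^2\le2\phi f$. If $x\in\mathbb X_0$, the closed ball of radius $\varrho$ around $x$ lies in $\mathbb X$, and $\nabla f$ is $\phi$-Lipschitz on this ball.

For $u\sim\mathrm{Uni}([-1,1]^q)$ and $r>0$, define

$$\hat f(x)=\mathbb E[f(x+ru)],\qquad g_i(x,u,\xi)=\frac3r\,h_i(x+ru,\xi)\,u_i .$$

The blocks $u_i$ are independent, so each agent can sample its own.

**Lemma 2.** Let $x\in\mathbb X_0$ and $r\sqrt q\le\varrho/2$. Then $\|g_i\|\le3H\sqrt{q_+}/r$ almost surely, and
$$\|\mathbb E[g_i]-\nabla_{x_i}\hat f(x)\|\le\phi r\sqrt{q_+}.$$
This remains true if unbiasedness in Assumption 2 is weakened to $|\mathbb E[h_i]-f_i|\le\phi r^2/12$ on $\mathbb X$.

The usual next step compares $\nabla_{x_i}\hat f(x)$ with $\nabla_{x_i}f(x)$. The resulting bound $\phi r\sqrt q$ grows with the network. We compare with the gradient at the *played* point $x+ru$, where the error of one agent does not depend on $N$.

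**Lemma 3.** Under the conditions of Lemma 2, let $\Delta=\nabla f(x+ru)-\nabla\hat f(x)$. Then $\|\Delta\|\le2\phi r\sqrt q$, and for every $i$ and $s\ge0$,
$$\mathbf P\big(\|\Delta_i\|>\phi r(\sqrt{q_+}+s)\big)\le e^{-s^2/2}.$$

### B. Distributed ZOO Algorithm with Thresholded Updates

In Algorithm 1, an agent moves only if its estimate exceeds a threshold. This prevents the estimation errors of many nearly stationary agents from accumulating.

> **Algorithm 1: Cluster-Free Distributed Zeroth-Order Algorithm**
>
> **Input:** $x^0$, step size $\eta$, radius $r$, thresholds $t_k$ and batch sizes $m_k$ for $0\le k<M$.
>
> For $k=0,\dots,M-1$, all agents $i$ do the following simultaneously.
>
> 1. For $j=1,\dots,m_k$, sample $u_i^{k,j}\sim\mathrm{Uni}([-1,1]^{q_i})$, play $x_i^k+ru_i^{k,j}$, and observe $h_i(x^k+ru^{k,j},\xi^{k,j})$.
> 2. Set $\bar g_i^k=\frac1{m_k}\sum_jg_i(x^k,u^{k,j},\xi^{k,j})$.
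> 3. Set $v_i^k=(1-t_k/\|\bar g_i^k\|)_+\,\bar g_i^k$, with $v_i^k=0$ if $\bar g_i^k=0$.
> 4. Set $x_i^{k+1}=x_i^k-\eta v_i^k$.
>
> **Output:** the played points $y^k=x^k+ru^{k,1}$, $0\le k<M$.

The number of rounds is $T=\sum_km_k$. The agents share a round counter and a schedule fixed in advance, as they do for the cluster order in [1]. The updates require no messages.

Given $\epsilon$, $\delta$ and $p$, let $\Lambda=\phi F/\epsilon$ and $\iota=\log(12N/\delta)$. Put $\bar q=q_+$ if $p=2$, and $\bar q=q_++2\iota$ otherwise. Set

$$\theta=\sqrt{\frac{\epsilon}{512}},\qquad \eta=\frac1{24\phi},\qquad r^2=\min\Big\{\frac{\theta^2}{16\phi^2N^{2/p}\bar q},\ \frac F{64\phi q}\Big\}.\tag{2}$$

The thresholds are chosen as follows.

- If $p\in\{2,\infty\}$, take $M=\lceil2400\Lambda\rceil$ and $t_k=\bar t=\theta N^{-1/p}$.
- If $2<p<\infty$, let $\bar t=\theta$, $\bar\ell=\lceil p^{-1}\log_2N\rceil$, $\omega_\ell=2^{-\ell(p-2)}$ and $W=\sum_{\ell=0}^{\bar\ell}\omega_\ell$. Take $M=\lceil128W\Lambda(300+8\log(6/\delta))\rceil$. Draw the $t_k$ independently, with $\mathbf P(t_k=2^{-\ell}\theta)=\omega_\ell/W$ for $0\le\ell\le\bar\ell$.

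In both cases, set

$$\lambda=\log\frac{3NM\bar t^{\,2}}{\delta\phi F},\qquad m_k=\Big\lceil\frac{288q_+H^2\lambda}{r^2t_k^2}\Big\rceil .\tag{3}$$

In the second case, redraw the whole schedule offline until $\sum_km_k$ is at most twice its expectation.

### C. Convergence Result

**Theorem 1.** Let Assumptions 1–2 hold, and let $p\in[2,\infty]$, $0<\delta<1$ and $0<\epsilon\le\phi\min\{F,H\}$. With probability at least $1-\delta$, every point played by Algorithm 1 lies in $\mathbb X$, and

$$\frac1M\sum_{k=0}^{M-1}\|\nabla f(y^k)\|_{(p)}^2<\epsilon.\tag{4}$$

The number of rounds satisfies the following bounds.

(i). For $p=\infty$,
$$T=O\Big(\iota\,q_+\Big[(q_++\iota)\,T_*+\frac{qH^2\phi^2}{\epsilon^2}\Big]\Big).$$

(ii). For $2<p<\infty$,
$$T=O\Big(\iota^3q_+N^{(4/p-1)_+}\Big[(q_++\iota)N^{2/p}\,T_*+\frac{qH^2\phi^2}{\epsilon^2}\Big]\Big).$$

(iii). For $p=2$, (4) also holds with $x^k$ in place of $y^k$. If each coordinate is treated as a separate agent that uses its owner's observation, then
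$$T=O\big(q^2\,T_*\log(2/\delta)\big).$$

**Approximate Stationarity.** For $p=\infty$, the maximum over agents is inside the time average. Hence at more than half of the points $y^k$, all agents satisfy $\|\nabla_{x_i}f(y^k)\|^2\le2\epsilon$ simultaneously. To obtain a single point for any $p$, run the algorithm with accuracy $\epsilon/4$ and $\delta=1/4$, and keep $y^k$ for a uniformly random $k$. With probability at least $9/16$, this point lies in $\mathbb X$ and has $\|\nabla f\|_{(p)}^2\le\epsilon$.

**Sample Complexity.** In (i) and (ii), the first term in brackets dominates when $\Lambda\ge N^{1-2/p}$. Table I lists the resulting bounds.

*Table I. Rounds divided by $T_*$, for $\Lambda\ge N^{1-2/p}$.*

| Result | Norm | Factor |
|---|---|---|
| [1, Theorem 1] | $p=2$, hence all $p\ge 2$ | $\Omega(q_+^2N^2T_0\,\delta^{-3})$ |
| Theorem 1(iii) | $p=2$ | $O(q^2\log(2/\delta))$ |
| Theorem 1(ii) | $2<p\le4$ | $\tilde O(q_+^2N^{6/p-1})$ |
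| Theorem 1(ii) | $4\le p<\infty$ | $\tilde O(q_+^2N^{2/p})$ |
| Theorem 1(i) | $p=\infty$ | $O(q_+(q_++\iota)\iota)$ |

To verify (1), let $\alpha,\nu,\gamma$ be the free parameters of [1, Theorem 1]. Its conditions imply
$$T\ge16\alpha^3\nu\gamma^{-2}q_+^2N_0^2H^2\phi^3F/\epsilon_1^3,$$
where the full-gradient conclusion requires $\epsilon_1\le\epsilon/(2T_0)$. Its failure bound is at most $\delta$ only if $\gamma\le\alpha\delta$ and $\nu\ge1/(\alpha\delta)$. Substitution gives (1).

The constants in $T_*$ can themselves depend on $N$, in both results. The next example accounts for this.

**Example 1.** Let $f(x)=\sum_iF_i(x_i)+\frac1N\sum_{i<j}F_{ij}(x_i,x_j)$, where all $F_i$ and $F_{ij}$ take values in $[0,1]$ and have Hessians of norm at most one. Agent $i$ observes the sum of the terms involving $x_i$, plus bounded zero-mean noise. Then $\phi=2$, $H=O(1)$, and the graph is complete. Suppose $F\asymp N$, and fix $q_+$ and $\delta$. Expression (1) is at least of order $N^4\epsilon^{-3}$. Theorem 1 gives $O(N^3\epsilon^{-3})$ for $p=2$ and $O(N\epsilon^{-3}\log^2N)$ for $p=\infty$.

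### D. Optimality Analysis

The lower bounds allow any randomized centralized algorithm that sees all observations and may play anywhere in $\mathbb R^q$.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $N\ge2$, $q_i=q_+$ for all $i$, $p\in[2,\infty]$ and $H\ge16F$. Put $n_0=\lceil\log(qH\phi/\epsilon)\rceil$, and suppose that $\epsilon\le\phi F$ and
$$Cn_0\le\Lambda\le q/n_0 .$$
Suppose an algorithm uses at most $T$ rounds and returns $\hat x$ with $\|\nabla f(\hat x)\|_{(p)}^2\le\epsilon$, with probability at least $1/2$, on every instance on $\mathbb R^q$ satisfying Assumptions 1–2 with these constants. Then:

(i). $T\gtrsim\max\{q_+^2/n_0,\ q_+N^{2/p}/n_0^2\}\,T_*$.

(ii). If also $\Lambda\ge CN^{1-2/p}$, then $T\gtrsim q_+^2N^{6/p-1}\,T_*$.

(iii). If success also requires $\hat x\in\mathbb X$, then $T\gtrsim qH^2\phi^2/(n_0^2\epsilon^2)$.

The hard instances are coercive and globally smooth, and satisfy $0\le h_i\le2f_i$. They therefore also satisfy Assumptions 1–2 of [1].

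In the range of (ii), and for fixed $\delta$, Theorem 1 is optimal up to a constant for $p=2$, and up to logarithms for $2<p\le4$ and $p=\infty$. For $4<p<\infty$, the powers of $N$ and $\epsilon$ match, but a gap of $q_+$ times logarithms remains. Statement (iii) shows that the additive term linear in $N$ in Theorem 1(i) is necessary for methods whose output stays in $\mathbb X$.

## IV. Application to Model-Free Distributed Multi-Agent LQR

### A. Multi-Agent LQR and Local Costs

We use the model of [1, Section IV], with $Q\succ0$. The system is $x(t+1)=(\mathcal A-\mathcal BK)x(t)$, where $\mathcal A$ and $\mathcal B$ are unknown and block diagonal. The cost is

$$J(K)=\mathbb E\sum_{t\ge0}\gamma^tx(t)^\top(Q+K^\top RK)x(t),$$

where $0<\gamma\le1$, $R\succ0$ is block diagonal, and $x(0)$ is bounded with a positive definite second moment. A sensing graph prescribes the sparsity of $K$. The variable $\mathbf K_i$ of agent $i$ consists of the free entries in its rows. Call $K$ stabilizing if $\sqrt\gamma(\mathcal A-\mathcal BK)$ is Schur stable.

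We use two facts from [1, Lemma 4 and Proposition 1].

- On the stabilizing set, $J$ has a locally Lipschitz gradient. It tends to infinity at the boundary of that set and as $\|K\|\to\infty$.
- There are positive semidefinite weights $\hat Q_i,\hat R_i$, involving only the neighbors of $i$ in a *learning graph*, whose cost $J_i$ satisfies $\nabla_{\mathbf K_i}J_i=\nabla_{\mathbf K_i}J$.

### B. Convergence Analysis

Given a structured stabilizing gain $K^0$, the set $\mathbb X$ of structured stabilizing gains with $J\le2J(K^0)$ is compact. Hence $\|(\sqrt\gamma(\mathcal A-\mathcal BK))^t\|\le C_0\kappa_0^t$ on $\mathbb X$, for some $C_0$ and $\kappa_0\in(0,1)$. Every discounted local stage cost is then at most $C_J\kappa_0^{2t}$, for some $C_J$. Put $H=C_J/(1-\kappa_0^2)$.

**Theorem 3.** Run Algorithm 1 with $f=J$. In each round, let agent $i$ observe its local cost over one rollout of length
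$$T_J=\Big\lceil\frac{1}{2(1-\kappa_0)}\log\frac{12H}{\phi r^2}\Big\rceil .$$
Then all conclusions of Theorem 1 hold, using $TT_J$ time steps. In particular, with probability at least $1-\delta$, every implemented gain is stabilizing and costs at most $2J(K^0)$.

A strongly connected sensing graph produces a complete learning graph [1, Remark 3], and hence $N$ clusters. Theorem 3 has no factor for clusters. We do not claim that it is optimal within the LQR class.

## V. Conclusion

Local cost feedback can be used without clustering. Up to logarithms, the optimal leading network factor for $\ell_p$ stationarity is $N^{\max\{6/p-1,2/p\}}$. Questions not settled here include the dependence on $q_+$ for $4<p<\infty$, lower bounds outside the range of Theorem 2, and further gains on sparse graphs.

## VI. Appendix

### A. Analysis for the Distributed Algorithm

We use two standard inequalities.

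- If $Z$ is a standard Gaussian vector and $\psi$ is $L$-Lipschitz, then $\mathrm{Var}\,\psi(Z)\le L^2$ and $\mathbf P(\psi(Z)>\mathbb E\psi(Z)+Ls)\le e^{-s^2/2}$ [21, Theorems 3.20 and 5.6].
- The average of $m$ independent, centered Euclidean vectors of norm at most $L$ has norm at least $s$ with probability at most $2e^{-ms^2/(2L^2)}$ [22, Theorem 3.5].

*Proof of Lemma 1:* Consider a segment in $\mathbb X$ starting at $x$, with unit direction $e$. The set of $s$ for which $\|\nabla f(x+se)-\nabla f(x)\|\le\phi s$ is closed and contains zero. By Assumption 1B, its largest element is the length of the segment. Thus $\nabla f$ is $\phi$-Lipschitz on segments in $\mathbb X$, and the usual quadratic upper bound holds on them.

Let $x\in\mathbb X$ with $\nabla f(x)\ne0$. Let $s_*\le1/\phi$ be maximal such that $x-s\nabla f(x)\in\mathbb X$ for all $0\le s\le s_*$. It exists because $\mathbb X$ is closed, and it is positive because the direction is one of descent. Then
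$$f(x-s_*\nabla f(x))\le f(x)-\tfrac{s_*}2\|\nabla f(x)\|^2<2F.$$
The endpoint is therefore interior to $\mathbb X$, so $s_*=1/\phi$. Since $f\ge0$, the gradient bound follows.

Now let $x\in\mathbb X_0$. On a segment in $\mathbb X$ that starts at $x$ and has length at most $\varrho$,
$$f\le\tfrac32F+\sqrt{3\phi F}\,\varrho+\tfrac\phi2\varrho^2=\Big(\tfrac32+\tfrac{\sqrt3}4+\tfrac1{32}\Big)F<2F.$$
By the same maximality argument, the segment extends to length $\varrho$ in every direction. ∎

*Proof of Lemma 2:* The cube $x+r[-1,1]^q$ lies in $\mathbb X$ by Lemma 1. This gives the bound on $\|g_i\|$, and also $\nabla\hat f(x)=\mathbb E\nabla f(x+ru)$.

Fix a coordinate $c$ of agent $i$, and fix all entries of $u$ except $u_c$. Integration by parts and Assumption 2 give
$$\frac3r\int_{-1}^1f_i(x+ru)\,u_c\,\frac{du_c}2=\int_{-1}^1\partial_cf(x+ru)\,\frac34(1-u_c^2)\,du_c .$$
The densities $\frac34(1-u_c^2)$ and $\frac12$ have first absolute moments $3/8$ and $1/2$. Compare the average of $\partial_cf$ under each density with its value at $u_c=0$. The two averages differ by at most $7\phi r/8$.

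An error of $\phi r^2/12$ in the mean observation adds at most $\frac3r\cdot\frac12\cdot\frac{\phi r^2}{12}=\phi r/8$. Each coordinate therefore has bias at most $\phi r$. ∎

*Proof of Lemma 3:* The cube has diameter $2r\sqrt q$, which gives the first bound.

Write $u_c=2\Phi(Z_c)-1$, where $\Phi$ is the standard normal distribution function. The map $Z\mapsto u$ is $1$-Lipschitz. Hence each coordinate of $\Delta$ is a centered $\phi r$-Lipschitz function of $Z$, and $\mathbb E\|\Delta_i\|^2\le q_+\phi^2r^2$. The function $\|\Delta_i\|$ is also $\phi r$-Lipschitz, so Gaussian concentration gives the tail bound. ∎

The progress of one iteration will be measured by
$$D(G,t)=\sum_i(\|G_i\|-2t)_+^2 .$$

**Lemma 4.** For every $G\in\mathbb R^q$, $t>0$ and $p\in[2,\infty]$,
$$\|G\|_{(p)}^2\le8N^{2/p}t^2+2D(G,t).\tag{5}$$
For $2<p<\infty$,
$$\|G\|_{(p)}^2\le64\theta^2+16\sum_{\ell=0}^{\bar\ell}\omega_\ell D(G,2^{-\ell}\theta).\tag{6}$$

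*Proof:* The triangle inequality gives $\|G\|_{(p)}\le2tN^{1/p}+\sqrt{D(G,t)}$, which implies (5).

Write $D_\ell=D(G,2^{-\ell}\theta)$, and sort the blocks by norm.

- Blocks of norm above $4\theta$ have total squared norm at most $4D_0$.
- For $1\le\ell\le\bar\ell$, at most $4^\ell D_\ell/(4\theta^2)$ blocks have norm in $(4\cdot2^{-\ell}\theta,\,8\cdot2^{-\ell}\theta]$.
- Each remaining block satisfies $(\|G_i\|/(8\theta))^p\le2^{-\bar\ell p}\le1/N$.

It follows that
$$\sum_{i:\|G_i\|\le4\theta}\Big(\frac{\|G_i\|}{8\theta}\Big)^p\le1+\frac1{4\theta^2}\sum_{\ell=1}^{\bar\ell}\omega_\ell D_\ell .$$
The right side is at least one, so it also bounds the left side raised to the power $2/p$. By subadditivity of $s\mapsto s^{2/p}$,
$$\|G\|_{(p)}^2\le4D_0+64\theta^2+16\sum_{\ell\ge1}\omega_\ell D_\ell,$$
which implies (6). ∎

*Proof of Theorem 1:* We first analyze the schedule without redrawing. Let $\mathcal F_k$ contain all randomness of iterations $0,\dots,k-1$, including their thresholds. Let $\tau$ be the first $k\le M$ with $x^k\notin\mathbb X_0$, and let $\tau=\infty$ if there is none.

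The parameter choices ensure
$$r\sqrt q\le\varrho/2,\qquad t_k\ge\tfrac12\theta N^{-1/p}\ge2\phi r\sqrt{q_+},\qquad\lambda\ge1.$$
For $k<\min\{\tau,M\}$, define
$$G^k=\nabla\hat f(x^k),\qquad e_i^k=(\|\bar g_i^k-G_i^k\|-t_k)_+,\qquad E_k=\sum_i(e_i^k)^2 .$$
Set $E_k=0$ for $k\ge\tau$. Lemma 1 gives $\|G^k\|^2\le4\phi F$.

*Step 1: Errors above the threshold.* Condition on $\mathcal F_k$ and $t_k$, with $k<\tau$. By Lemma 2, the bias of $\bar g_i^k$ is at most $t_k/2$, and its centered summands have norm at most $6H\sqrt{q_+}/r$. By (3), for $s\geq 0$,
$$\mathbf P(e_i^k>s)\le2e^{-4\lambda(s+t_k/2)^2/t_k^2}\le2e^{-\lambda}e^{-4s^2/t_k^2}.$$
Integrating gives $\mathbb E(e_i^k)^2\le t_k^2e^{-\lambda}/2$. Therefore
$$\mathbb E\sum_{k<M}E_k\le\tfrac12NM\bar t^{\,2}e^{-\lambda}=\delta\phi F/6 .$$
By Markov's inequality, with probability at least $1-\delta/6$,
$$\sum_{k<M}E_k\le\phi F.\tag{7}$$

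*Step 2: Descent and feasibility.* Assume (7), and let $k<\min\{\tau,M\}$. Soft thresholding gives
$$\|v_i^k\|=(\|\bar g_i^k\|-t_k)_+,\qquad\langle\bar g_i^k,v_i^k\rangle=\|v_i^k\|^2+t_k\|v_i^k\|.$$
Since $\|\bar g_i^k-G_i^k\|\le t_k+e_i^k$, we obtain
$$\begin{aligned}
\langle G_i^k,v_i^k\rangle&\ge\tfrac12\|v_i^k\|^2-\tfrac12(e_i^k)^2,\\
\|v_i^k\|&\le\|G_i^k\|+e_i^k,\\
(\|G_i^k\|-2t_k)_+&\le\|v_i^k\|+e_i^k.
\end{aligned}\tag{8}$$

The second line gives $\eta\|v^k\|\le3\eta\sqrt{\phi F}=\varrho/2$. The sampling cubes around all points of $[x^k,x^{k+1}]$ thus lie in the ball of Lemma 1. On this segment, $\nabla\hat f$ is $\phi$-Lipschitz and $|\hat f-f|\le\phi r^2q/6\le F/384$.

The first line of (8) and $\phi\eta=1/24$ now give
$$\hat f(x^{k+1})\le\hat f(x^k)-\tfrac\eta3\|v^k\|^2+\tfrac\eta2E_k .$$
Summing and using (7),
$$\hat f(x^{k+1})+\frac\eta3\sum_{j\le k}\|v^j\|^2\le F+\frac F{384}+\frac F{48}.$$
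In particular $f(x^{k+1})<3F/2$. By induction $\tau=\infty$, and all played points lie in $\mathbb X$.

Since $\hat f\ge0$, the last display also gives $\sum_k\|v^k\|^2\le74\phi F$. By (7) and the third line of (8),
$$\sum_{k<M}D(G^k,t_k)\le150\phi F.\tag{9}$$

*Step 3: The smoothed gradients.* We show that
$$\frac1M\sum_{k<M}\|G^k\|_{(p)}^2\le\epsilon/4.\tag{10}$$
For $p\in\{2,\infty\}$, (5) and (9) bound the left side by $8\theta^2+300\phi F/M\le\epsilon/4$.

For $2<p<\infty$, let $X_k=D(G^k,t_k)/(4\phi F)$ if $k<\tau$, and $X_k=0$ otherwise. Then $X_k\in[0,1]$. Since $e^{-s}\le1-s/2$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\Big(\sum_{k<M}\big(\tfrac12\mathbb E[X_k\mid\mathcal F_k]-X_k\big)\Big)\le1 .$$
Hence, with probability at least $1-\delta/6$,
$$\sum_k\mathbb E[X_k\mid\mathcal F_k]\le2\sum_kX_k+2\log(6/\delta).$$
The threshold $t_k$ is independent of $\mathcal F_k$. Together with (9), this yields
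$$\sum_{k<M}\sum_\ell\omega_\ell D(G^k,2^{-\ell}\theta)\le W\phi F\,(300+8\log(6/\delta)).$$
By (6) and the choice of $M$, the left side of (10) is at most $\epsilon/8+\epsilon/8$.

*Step 4: The played points.* For $k<\tau$, let $\Delta^k=\nabla f(y^k)-G^k$. If $p=2$, Lemma 3 and (2) give $\|\Delta^k\|^2\le\theta^2/4$. The same deterministic bound holds for $\|\nabla f(x^k)-G^k\|^2$.

If $p>2$, define
$$Y_k=\max_i\big(\|\Delta_i^k\|/(\phi r)-\sqrt{q_+}\big)_+^2$$
for $k<\tau$, and $Y_k=0$ otherwise. Lemma 3 gives $\mathbb Ee^{Y_k/4}\le2N$. By Jensen's and Markov's inequalities, $M^{-1}\sum_kY_k\le4\iota$ with probability at least $1-\delta/6$. When this and (7) hold,
$$\frac1M\sum_k\|\Delta^k\|_{(p)}^2\le N^{2/p}\phi^2r^2(2q_++8\iota)\le\theta^2/4 .$$

In both cases, (10) bounds the average in (4) by $\epsilon/2+\theta^2/2<\epsilon$. The total failure probability is at most $\delta/2$. Redrawing conditions the schedule on an event of probability at least $1/2$, so the final failure probability is at most $\delta$.

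*Step 5: Counting rounds.* Since $rt_k\le\epsilon/\phi\le H$, rounding in (3) costs at most a factor of two. By (2),
$$\frac\Lambda{r^2}=O\Big(\frac{\phi^2}\epsilon\big(N^{2/p}\bar q\Lambda+q\big)\Big).\tag{11}$$

For $p\in\{2,\infty\}$, we have $T=O(\Lambda q_+H^2\lambda N^{2/p}/(r^2\epsilon))$. If $p=\infty$, then $\lambda=O(\iota)$, and (11) gives (i). If $p=2$, then $\lambda=O(\log(2/\delta))$, so $T=O(N^2q_+^2T_*\log(2/\delta))$. Splitting into coordinates preserves the assumptions and the Euclidean norm, and replaces $(N,q_+)$ by $(q,1)$. This gives (iii).

For $2<p<\infty$,
$$T=O\Big(\frac MW\cdot\frac{q_+H^2\lambda}{r^2\epsilon}\sum_{\ell=0}^{\bar\ell}2^{\ell(4-p)}\Big).$$
Here $M/W=O(\Lambda\iota)$, $\lambda=O(\iota)$, and the sum is $O(\iota N^{(4/p-1)_+})$. Now (11) gives (ii). ∎

### B. Analysis for the Lower Bound

Symbols introduced in this subsection are local to it. Fix $R\ge1$ and positive integers $b,B,S$ such that
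$$Bb\le\lfloor N/2\rfloor,\qquad n:=bq_+\ge n_0,\qquad Sn_0\le q/2.\tag{12}$$

Divide the first $Bb$ agents into $B$ *cells* of $b$ agents, and let $y\in\mathbb R^{Bn}$ collect their variables. Among the coordinates of the last $\lceil N/2\rceil$ agents, choose disjoint *groups* $z_1,\dots,z_S$, each of $n_0$ consecutive coordinates. Every cell and every group meets at most $2b$ agents.

For $j=1,\dots,S$, draw two hidden vectors, all independently:

- $w_j\in\mathbb R^{Bn}$, a uniform unit vector in a uniformly chosen cell;
- $\zeta_j\in\mathbb R^{n_0}$, a uniform unit vector.

Let $y^{(j)}$ be the projection of $y$ onto the cell of $w_j$. Put $d_j=\|z_j-\zeta_j\|$, $d_0=0$ and $a=e^{-40}/4$.

The unit vectors within distance $4a$ of a given point lie in a cap of angular radius $\arcsin(4a)$. The area of this cap is at most that of a hemisphere of radius $4a$. Thus a uniform unit vector $\zeta$ in dimension $n'\ge2$ satisfies
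$$\mathbf P(\|z-\zeta\|<4a)\le(4a)^{n'-1}\le e^{-20n'}\quad\text{for every }z.\tag{13}$$

For $s<s'$, fix a smooth function $\psi_{s,s'}$ that equals one on $(-\infty,s]$, vanishes on $[s',\infty)$, and has negative derivative in between. Let $\mathrm{sat}(s)=\int_0^s\psi_{2,3}(|t|)\,dt$. This function is $1$-Lipschitz, is bounded by $3$, and equals $s$ on $[-2,2]$. Define

$$\begin{aligned}
\pi_j&=\psi_{a,2a}(d_{j-1})\;\psi_{0,1}\Big(\sum_{l\ge j}\psi_{2a,3a}(d_l)\Big),\\
U_j&=\psi_{1,2}(\|y\|/R)\;\mathrm{sat}(\langle w_j,y\rangle),\\
V_j&=C_1\,\psi_{a,4a}(\|y^{(j)}-w_j\|)\;\psi_{a,3}(d_j),\\
\bar f(x)&=\tfrac12\|x\|^2-C_3\sum_{j=1}^S\psi_{a/2,4a}(d_j)-\sum_{j=1}^S\pi_j(U_j+V_j).
\end{aligned}$$

Here $C_1$ is chosen so that $C_1|\psi_{a,3}'|\ge2$ on $[3a,2]$. The gate $\pi_j$ activates stage $j$. The term $U_j$ pulls $y$ toward $w_j$. Once $y$ is there, $V_j$ pulls $z_j$ toward $\zeta_j$, which opens the next gate.

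**Lemma 5.** There are absolute constants $C_2,C_3,C_4,L_0\ge2$ such that the following hold.

(i). $\bar f(0)=0$, $\bar f(x)\ge\frac12\|x\|^2-C_4S$, $\|\nabla^2\bar f\|\le L_0$, and $\|y\|\le\|\nabla_y\bar f\|+C_2$.

(ii). If $\|y\|\le R$, and $\nabla\bar f(x)$ has norm at most $a$ on every cell and every group, then $d_S<a$.

*Proof:* (i). If $\pi_j\ne0$, then $d_{j-1}<2a$, which forces $\pi_l=0$ for all $l<j$. Hence at most one gate is nonzero at each point. Wherever a gate vanishes, so do all its derivatives.

Each radial cutoff is constant near its center, so its first two derivatives have dimension-free bounds. The sum $\Sigma=\sum_{l\ge j}\psi_{2a,3a}(d_l)$ is nonnegative and has a bounded block-diagonal Hessian. Therefore $\|\nabla\Sigma\|^2=O(\Sigma)$. Since $\psi_{0,1}$ vanishes for $\Sigma\ge1$, the gates have uniformly bounded first and second derivatives.

It follows that $\sum_j\pi_j(U_j+V_j)$, its gradient and its Hessian are bounded by an absolute constant $C_2$, uniformly in $R\ge1$. Choose $C_3$ so that $C_3|\psi'_{a/2,4a}|\ge C_2+3$ on $[a,3a]$, and put $C_4=C_2+C_3$. The middle sum in $\bar f$ has a bounded block-diagonal Hessian and does not depend on $y$. All terms of $\bar f$ vanish at zero. This proves (i).

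(ii). If some $d_l\in[a,3a]$, then $\|z_l\|\le2$ and $\|\nabla_{z_l}\bar f\|\ge(C_2+3)-2-C_2=1$. So no $d_l$ lies in this interval.

Suppose $d_S\ge a$, and let $j-1$ be the largest index with $d_{j-1}<a$. Then $j\le S$, and $d_l>3a$ for all $l\ge j$. Near $x$, the gate $\pi_j$ equals one and all other gates vanish.

Since $\|y\|\le R$, the gradient on the cell of $w_j$ is
$$y^{(j)}-\mathrm{sat}'(\langle w_j,y\rangle)\,w_j+\mu\,(y^{(j)}-w_j),$$
where $\mu\ge0$, and $\mu=0$ if $\|y^{(j)}-w_j\|\ge4a$. If $\|y^{(j)}\|>2$, this vector has norm greater than one. Hence $\|y^{(j)}\|\le2$, and the vector equals $(1+\mu)(y^{(j)}-w_j)$. Thus $\|y^{(j)}-w_j\|\le a$.

The first cutoff in $V_j$ therefore equals one. The component of $\nabla_{z_j}\bar f$ along $(z_j-\zeta_j)/d_j$ is then at least
$$d_j-1+C_1|\psi_{a,3}'(d_j)|\ge1,$$
a contradiction. ∎

The next lemma bounds the time needed for one stage. Let $w$ be distributed as $w_j$. Call a query a *hit* for $w$ if the projection of its $y$-part onto the cell of $w$ is at distance less than $4a$ from $w$.

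**Lemma 6.** Suppose functions $\vartheta_v$, indexed by $v\in\mathbb R^{Bn}$, satisfy
$$|\vartheta_v|\le\sigma/2,\qquad|\vartheta_v(x)-\vartheta_{v'}(x)|\le|\langle v-v',y\rangle|\,1_{\|y\|\le2R}.$$
An algorithm makes $m\le e^{4n}$ adaptive queries $x$. Each is answered by a fresh random sign with mean $\vartheta_w(x)/\sigma$. The probability that some query is a hit is at most $1/8$ in either of the following cases:

(a) $m\le10^{-3}\sigma^2Bn/R^2$;

(b) $B=1$ and $m\le10^{-3}\sigma^2n^2/R^2$.

*Proof:* Let $P_v$ be the law of the transcript with $v$ in place of $w$. For signs with means $\mu,\mu'\in[-\frac12,\frac12]$, the relative entropy is at most the $\chi^2$ divergence, and hence at most $\frac43(\mu-\mu')^2$. The chain rule gives
$$\mathrm{KL}(P_v\|P_{v'})\le\frac4{3\sigma^2}\,\mathbb E_{P_v}\sum_{t=1}^m\langle v-v',y_t\rangle^2\,1_{\|y_t\|\le2R}.\tag{14}$$
If the transcript is independent of $w$, then (13) bounds the probability of a hit by $me^{-20n}\le e^{-16n}$.

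(a). Since $\mathbb E[ww^\top]=I/(Bn)$, (14) gives
$$\mathbb E_w\mathrm{KL}(P_0\|P_w)\le\frac{16mR^2}{3\sigma^2Bn}\le\frac{16}{3000}.$$
By Pinsker's inequality, the average total variation distance is at most $1/16$. The hit probability is thus at most $1/16+e^{-16n}\le1/8$.

(b). Let $\bar P$ be the mixture of $P_v$ over $v\sim\mathcal N(0,I/n)$. For fixed $w$, compare two joint laws of $v$ and the transcript. In the first, $v\sim\mathcal N(w,I/n)$, and the transcript is drawn independently from $P_w$. In the second, $v\sim\mathcal N(0,I/n)$, and the transcript is drawn from $P_v$. Data processing and (14) give
$$\mathrm{KL}(P_w\|\bar P)\le\frac n2+\mathbb E_{v\sim\mathcal N(w,I/n)}\mathrm{KL}(P_w\|P_v)\le\frac n2+\frac{16mR^2}{3\sigma^2n}\le n.$$

For any laws $P,P'$ and event $E$, data processing also gives $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$. Take $P$ to be the joint law of $w$ and the transcript, and $P'$ the product of the law of $w$ with $\bar P$. The hit probability is at most $(n+\log2)/(16n)\le1/8$. ∎

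*Proof of Theorem 2:*

*Step 1: Scaling and observations.* Put
$$\kappa=(2b)^{1-2/p},\quad\upsilon=\frac{L_0\kappa\epsilon}{a^2\phi},\quad\rho^2=\frac{L_0\upsilon}\phi,\quad S=\Big\lfloor\frac F{C_4\upsilon}\Big\rfloor,\quad\sigma=\frac H{4\upsilon}.$$
In every case of Step 3, $\Lambda/\kappa\ge C/2$. For large $C$, the integer $S$ is therefore large, and
$$S\asymp\Lambda/\kappa,\qquad S\le\Lambda/2,\qquad\sigma\asymp\frac{H\phi}{\kappa\epsilon},\qquad 6\le4S\le\sigma\le\frac{H\phi}\epsilon .$$

Take $x^0=0$ and $f(\rho x)=F+\upsilon\bar f(x)$. By Lemma 5, $f$ is nonnegative, coercive and $\phi$-smooth, with $f(0)=F$.

Let $\vartheta=\sum_j\pi_jU_j$, so that $|\vartheta|\le3\le\sigma/2$. At the point $\rho x$, every agent observes the same number
$$h=f(\rho x)+H/2+\upsilon\,(\vartheta(x)-\sigma\varsigma).\tag{15}$$
Here $\varsigma=1$ if $\xi\le\vartheta(x)/\sigma$ and $\varsigma=-1$ otherwise, with $\xi\sim\mathrm{Uni}([-1,1])$. The last term in (15) is centered and has absolute value at most $3H/8$. With $f_i=f+H/2$, we thus have $0\le h\le2f_i$ everywhere and $h\le H$ on $\mathbb X$. Assumptions 1–2 hold.

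The scaling gives $\nabla f(\rho x)=a^{-1}\sqrt{\kappa\epsilon}\,\nabla\bar f(x)$. Suppose $\|\nabla f(\rho x)\|_{(p)}^2\le\epsilon$. By Hölder's inequality, $\nabla\bar f(x)$ has norm at most $a$ on every cell and group, and $\|\nabla_y\bar f(x)\|\le B^{1/2-1/p}$.

For statements (i) and (ii), take $R=C_2+B^{1/2-1/p}$. Lemma 5(i) then gives $\|y\|\le R$. For statement (iii), take $R=2\sqrt{F/\upsilon}$. Then $\rho x\in\mathbb X$ implies $\|y\|\le R$, because $f(\rho x)\ge\upsilon\|x\|^2/2$. In all cases, Lemma 5(ii) shows that a successful output satisfies $d_S<a$.

*Step 2: Adding the costs of the stages.* Let $m\ge1$ satisfy (a) or (b) of Lemma 6. Then $m\le\sigma^2q^2\le e^{2n_0}$, and also $S\le e^{n_0}$. We claim that
$$T+1>Sm/2.\tag{16}$$

Suppose otherwise. Regard the output as query $T+1$, and let the algorithm repeat it forever. Define the *$j$th truncated oracle* by setting $d_l=+\infty$ for all $l\ge j$ in the formulas defining (15). It has three properties.

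- It depends only on $\zeta_1,\dots,\zeta_{j-1}$ and $w_1,\dots,w_j$.
- It depends on $w_j$ only through the sign $\varsigma$, because $V_j=0$ and $U_j$ cancels from $\bar f+\vartheta$. The mean of this sign satisfies the hypotheses of Lemma 6.
- It agrees with the true oracle at every query that is not a hit for $w_j$ and has $d_l\ge4a$ for all $l\ge j$.

Consider an auxiliary experiment with a counter $j$, initially one. When a query arrives, increase $j$ for as long as $j\le S$ and the query is a hit for $w_j$. Then answer with the $j$th truncated oracle.

Call stage $j\le S$ *short* if it is reached but fewer than $m$ queries are answered in it. On entering this stage, $w_j$ is independent of the history, the pending query and the earlier hidden vectors. By Lemma 6, the stage is short with probability at most $1/8$. If query $T+1$ is answered with counter $S+1$, then more than $S/2$ stages are short. By Markov's inequality, this has probability at most $1/4$.

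Call a query *bad* if it is answered with counter $j$ and has $d_l<4a$ for some $l\ge j$. The experiment does not use $\zeta_l$ while the counter is at most $l$. By (13), the probability of a bad query among the first $T+1$ is at most
$$(T+1)Se^{-20n_0}\le e^{-16n_0}<1/8 .$$

Run the true and auxiliary experiments with the same randomness. They agree until the first bad query. With probability at least $5/8$, the true output therefore has $d_S\ge4a$ and is unsuccessful. Some fixed choice of hidden vectors then has success probability at most $3/8$. This contradiction proves (16).

*Step 3: Choice of cells.* Let
$$b_0=\lceil n_0/q_+\rceil\le n_0,\qquad B_0=\big\lfloor\lfloor N/2\rfloor/b_0\big\rfloor .$$
Since $q\ge Cn_0^2$, we have $b_0\le\lfloor N/2\rfloor$, and hence $B_0\ge N/(6b_0)$. Also $Sn_0\le\Lambda n_0/2\le q/2$. Thus all choices below satisfy (12).

In each case, take the largest integer $m$ allowed by the indicated part of Lemma 6. Its upper bound is $\Omega(S)$, so for large $C$ the rounding and the additive one in (16) affect only constants. Note that $S\sigma^2\asymp T_*/\kappa^3$.

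With $B=1$, part (b) gives
$$T\gtrsim S\sigma^2n^2\asymp q_+^2b^{6/p-1}T_* .$$
Taking $b=\lfloor N/2\rfloor$ proves (ii). Taking $b=b_0$ proves the first bound in (i).

With $b=b_0$ and $B=B_0$, part (a) gives
$$T\gtrsim S\sigma^2nB^{2/p}\gtrsim q_+N^{2/p}b_0^{4/p-2}T_*,$$
which proves the second bound in (i).

For (iii), use the same $b$ and $B$. Now $R^2\asymp S$, so part (a) gives
$$T\gtrsim\sigma^2Bn\gtrsim\frac{qH^2\phi^2}{n_0^2\epsilon^2}.$$
This completes the proof. ∎

### C. Analysis for the LQR Application

*Proof of Theorem 3:* Assumption 1 follows from coercivity, local smoothness and the compactness of $\mathbb X$. On $\mathbb X$, each truncated local cost lies in $[0,H]$. Its mean differs from $J_i$ by at most
$$H\kappa_0^{2T_J}\le He^{-2(1-\kappa_0)T_J}\le\phi r^2/12 .$$
The proof of Theorem 1 uses unbiasedness only through Lemma 2, which allows this error. ∎
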